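# Close-Dueling: Keeping User Tastes Locally Private without Adding Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private dueling bandit algorithms protect the user's click. In the logistic model, however, a click is already a noisy function of the user's taste vector, and the choice of the pair controls how noisy it is. We ask what it costs to protect the taste itself, with no trusted curator. For every convex body $\mathcal D\subset\mathbb R^d$ of items and every population of tastes in the unit ball, we give an algorithm that publishes each click unchanged, is $(\epsilon,\delta)$-locally private for each taste, and has regret $\tilde O(d\sqrt T+\omega\sqrt T/\epsilon)$, where $\omega$ is the Gaussian width of $\mathcal D$. The privacy term is optimal up to logarithms for every $\mathcal D$, even if users know their taste vectors and may randomize them arbitrarily. For almost every mean taste, privacy costs only an additive term of order $1/\epsilon^2$, up to logarithms, even when $\delta=0$. On the unit ball we determine the worst-case and the average regret up to logarithms, and show that privatizing the click costs $\Omega(d\sqrt T/\epsilon)$ in both senses.

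## 1 Introduction

People find it easier to choose between two items than to score one, so search engines, recommenders and language models are often tuned on pairwise choices. Dueling bandits model this process online [24]. In the linear version [19], items are vectors, a user has a *taste* vector $w$, and she clicks on $a$ rather than $b$ with log-odds $\langle w,a-b\rangle$.

Saha and Asi [20] introduced differential privacy to this problem. With a trusted learner, they protect each click at an additive cost in regret. They remark that users could instead apply randomized response to their clicks, at a higher cost. Locally private linear and generalized linear bandit algorithms also perturb the feedback, and their worst-case regret bounds scale at best as $\sqrt T/\epsilon$ [12, 13, 25]. Feedback is likewise perturbed in bandits with heterogeneous users [15] and in locally private estimation from comparisons [8, 23].

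Comparisons offer another route. When two items are similar, every user's click is nearly a fair coin, and it says little about her taste. Moreover, a learner that is converging has reason to compare similar items anyway. This suggests a question:

*Can the choice of duels alone keep every user's taste locally private, and at what cost in regret?*

The starting observation has precedents. A logit choice is an exponential mechanism [16]. Randomness already present in data can provide privacy [6, 14]. A random direction with a slightly biased sign is a standard local randomizer [3, 9], and Yue and Joachims [24] already duel an item against a small perturbation of it. To our knowledge, the resulting tradeoff between privacy and regret has not been studied.

**Informal Problem Setting.** A new user arrives in each round, with a taste drawn from an unknown population, and answers one duel. Neither the learner nor her own device knows her taste.

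**Objective.** The learner minimizes regret for the population's average utility. Whatever leaves a user's device must be differentially private with respect to her taste.

### 1.1 Our Contributions

- We give an algorithm that never alters a click and has regret $\tilde O(d\sqrt T+\omega\sqrt T/\epsilon)$ under $(\epsilon,\delta)$-local privacy (Section 3). If the items lie in the unit ball, then $\omega\le\sqrt d$, so privacy is free up to logarithms when $\epsilon\ge1/\sqrt d$.

- We prove that the term $\omega\sqrt T/\epsilon$ is necessary for every convex body, even for protocols with full access to the taste vector (Section 4).

- We show that for almost every mean taste the same algorithm pays only an additive price, even under pure privacy. We also prove matching average-case lower bounds (Section 5).

For the unit ball, the results are as follows. Here $d\ge2$, $\delta\le\epsilon^2$, and $s$ is at most a small constant. The two columns are capped by the trivial bounds $T$ and $sT$.

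| Protected locally | Worst-case regret | Mean taste uniform in the centered ball of radius $s$ |
|---|---|---|
| Click | $\Omega(d\sqrt T/\epsilon)$ | $\Omega(d\sqrt T/\epsilon)$ |
| Taste, $\delta=0$ | $\tilde\Theta(d\sqrt T/\epsilon)$ | $\tilde\Theta\big(d\sqrt T+d^2/(s\epsilon^2)\big)$ |
| Taste, $\delta>0$ | $\tilde\Theta(d\sqrt T+\sqrt{dT}/\epsilon)$ | $\tilde\Theta\big(d\sqrt T+d/(s\epsilon^2)\big)$ |

### 1.2 Problem Setting and Notation

**Notations.** We write $\mathcal B(s)$ for the centered Euclidean ball of radius $s$, $g$ for a standard Gaussian vector, and $\sigma(x)=(1+e^{-x})^{-1}$. The Gaussian width of a compact set is $\omega(\mathcal S)=\mathbf E\max_{x\in\mathcal S}\langle g,x\rangle$. It satisfies
$$\operatorname{diam}(\mathcal S)/\sqrt{2\pi}\le\omega(\mathcal S)\le\sqrt d\,\operatorname{diam}(\mathcal S).$$
The letters $c,C,C_i$ denote positive absolute constants. Tildes hide polylogarithmic factors in the problem parameters. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$.

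**Problem Setting.** The decision space $\mathcal D\subset\mathbb R^d$ is a convex body: it is compact and convex, with nonempty interior. It has diameter $D$, width $\omega=\omega(\mathcal D)$ and support function $h(w)=\max_{x\in\mathcal D}\langle w,x\rangle$. Tastes $w_1,\dots,w_T$ are i.i.d. from an arbitrary *population* on $\mathcal B(1)$ with mean $w^*$. Larger tastes are covered by rescaling $\mathcal D$. The feedback model of [20] is the case $w_t\equiv w^*$.

In round $t$, the learner uses its coins and the earlier messages to announce a distribution of *seeds*, a map from seeds to pairs, and a randomizer. The user's device draws a seed independently of $w_t$ and shows the corresponding pair $(a_t,b_t)\in\mathcal D^2$. The user clicks
$$o_t\sim\mathrm{Ber}\big(\sigma(\langle w_t,a_t-b_t\rangle)\big).$$
The device applies the randomizer to the seed and the click, and sends the result $y_t$. The learner sees only $y_t$, so protocols that hide the pair are allowed. For a fixed history, let $M_w$ be the law of $y_t$ when $w_t=w$.

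**Definition 1 (Taste privacy).** A protocol is *$(\epsilon,\delta)$-taste-private* if, for every history, all $w,w'\in\mathcal B(1)$ and all events $E$,
$$M_w(E)\le e^\epsilon M_{w'}(E)+\delta .$$
It is *$(\epsilon,\delta)$-click-private* if, for every history and seed, the message laws for the two values of $o_t$ satisfy this inequality in both directions.

Taste privacy is ordinary local differential privacy for the datum $w_t$. By post-processing, it protects $w_t$ against anyone who sees the whole transcript. Click privacy implies taste privacy.

**Remark 1 (What is protected).** Taste privacy does not hide the click, and it relies on the user choosing according to the model. It is therefore incomparable with the definition in [20], which hides the click but trusts the learner.

**Performance Measure.** The regret is
$$\mathcal R_T=\mathbf E\sum_{t=1}^T\big(2h(w^*)-\langle w^*,a_t+b_t\rangle\big).$$
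Let $\hat x_n\in\mathcal D$ be the average, over $t\le n$, of the mean of $(a_t+b_t)/2$ under the seed distribution announced in round $t$. It is a function of the transcript, which includes the learner's coins. Since each round has nonnegative regret, for $n\le T$,
$$\mathcal R_T\ge\mathcal R_n=2n\,\mathbf E\big[h(w^*)-\langle w^*,\hat x_n\rangle\big].\tag{1}$$

## 2 Preliminaries: Three Useful Tools

For an origin-symmetric convex body $\mathcal K$, let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. The first tool takes the place of the G-optimal design in [20].

**Lemma 1 (Figiel–Tomczak-Jaegermann, Pisier; see [2, Ch. 6]).** For every such $\mathcal K\subset\mathbb R^d$ there is a positive definite matrix $A$ with
$$\mathbf E\|Ag\|_{\mathcal K}\cdot\omega(A^{-1}\mathcal K)\le Cd\log(2d).$$

**Lemma 2 (Talagrand; see [21, §§8.5–8.6]).** Suppose a random vector $X$ satisfies $\mathbf P(|\langle v,X\rangle|>u)\le2e^{-u^2/K^2}$ for all unit $v$ and all $u>0$. Let $\mathcal S$ be a compact set containing $0$. Then, for every $u>0$, with probability at least $1-2e^{-u^2}$,
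$$\max_{x\in\mathcal S}\langle x,X\rangle\le CK(1+u)\,\omega(\mathcal S).$$
The expectation of this maximum is at most $CK\omega(\mathcal S)$.

**Riesz Interpolation.** For an integer $k\ge1$ and $j=1,\dots,2k$, put
$$\theta_j=\frac{(2j-1)\pi}{2k},\qquad\lambda_j=\sin\theta_j,\qquad c_j=\frac{(-1)^{j+1}}{4k\sin^2(\theta_j/2)}.$$
Then $\sum_j|c_j|=k$, and $P'(0)=\sum_jc_jP(\lambda_j)$ for every polynomial $P$ of degree at most $k$. This is M. Riesz's formula [26, Ch. X] applied to $P(\sin\theta)$. We use the following consequence, proved in Appendix A.

**Lemma 3.** For all real $\alpha$ and $\beta$ with $|\beta|\le1/2$,
$$\Big|\beta\tanh'(\alpha)-\sum_jc_j\tanh(\alpha+\beta\lambda_j)\Big|\le2k2^{-k}.$$

## 3 Taste Privacy on Convex Decision Spaces

### 3.1 Algorithm: Close-Duel

The algorithm eliminates items in phases, with phase lengths set by Gaussian widths as in [22]. Its parameters are
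$$k=\lceil\log_2(4dT(1+D))\rceil,\qquad\rho=\sqrt{8k},\qquad\gamma_\ell=2^{-\ell}D,$$
$$m=\min\{d,\,2\log(4/\delta)\},\qquad\tau=\frac{\epsilon}{\rho+\sqrt m},$$
where $m=d$ if $\delta=0$. It combines three ideas.

**(1) A Gaussian Design.** We draw the difference between the two items from a Gaussian distribution that fits inside the set of available differences. A Gaussian direction is unlikely to align with any fixed taste. The few directions in a G-optimal core set need not have this property.

**(2) Ensuring Privacy.** We cap the standard deviation of the design at $\tau$ in every direction. The next lemma shows that the cap affects the estimation error only additively.

**Lemma 4 (Capped design).** For every origin-symmetric convex body $\mathcal K$ there is a positive definite $U$ with $\|U\|_{\rm op}\le\tau$, $\mathbf P(Ug\notin\mathcal K)\le e^{-\rho^2/2}$ and
$$\omega(U^{-1}\mathcal K)\le C_0\rho d\log(2d)+\omega(\mathcal K)/\tau .$$

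**(3) Estimating the Mean Taste.** A mixture of logistic users is not logistic, so maximum likelihood would be biased. However, the slope of the click probability at $a=b$ is linear in the taste, a fact used to identify mixed logit models [10]. We estimate this slope by shrinking the duel by a random factor $\lambda_j$, in the spirit of [17].

> **Algorithm 1: Close-Duel**
>
> Set $\mathcal D_0=\mathcal D$. For $\ell=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Let $\mathcal K_\ell=\mathcal D_\ell-\mathcal D_\ell$, and take $U_\ell$ from Lemma 4. Set
> $$W_\ell=C_0\rho d\log(2d)+2\omega(\mathcal D_\ell)/\tau,\qquad n_\ell=\lceil C_1k^3W_\ell^2/\gamma_\ell^2\rceil .$$
> 2. In each of the next $n_\ell$ rounds, the device does the following.
>    - Draw $g_t\sim N(0,I_d)$, and independently draw $j_t=j$ with probability $|c_j|/k$.
>    - Put $z_t=U_\ell g_t$ if $U_\ell g_t\in\mathcal K_\ell$ and $\|g_t\|\le\sqrt d+\rho$. Otherwise put $z_t=0$.
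>    - Show $a_t,b_t\in\mathcal D_\ell$ with $a_t-b_t=\lambda_{j_t}z_t$, and send $(g_t,j_t,o_t)$.
> 3. With $Y_t=2k\operatorname{sign}(c_{j_t})(2o_t-1)$, set $\hat w_\ell=U_\ell^{-1}\frac1{n_\ell}\sum_tg_tY_t$, summing over this phase.
> 4. Set $\mathcal D_{\ell+1}=\{x\in\mathcal D_\ell:\max_{y\in\mathcal D_\ell}\langle\hat w_\ell,y-x\rangle\le\gamma_\ell/4\}$.

Here $C_0,C_1\ge1$ are sufficiently large. The pair in step 2 exists because $\mathcal K_\ell$ is symmetric and convex. Each $\mathcal D_{\ell+1}$ is again a convex body, since it contains a small homothetic copy of $\mathcal D_\ell$ at a maximizer of $\langle\hat w_\ell,\cdot\rangle$. The device can check that $\|U_\ell\|_{\rm op}\le\tau$, so it need not trust the learner.

### 3.2 Regret Analysis: Close-Duel

Define the near-optimal set and its normalized squared width:
$$\mathcal N_\gamma(w)=\{x\in\mathcal D:\langle w,x\rangle\ge h(w)-\gamma\},\qquad\Lambda_\gamma(w)=\omega(\mathcal N_\gamma(w))^2/\gamma .$$

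**Theorem 1 (Regret of Close-Duel).** Algorithm 1 is $(\epsilon,\delta)$-taste-private. For every population,
$$\mathcal R_T\le Ck^3d\sqrt T+C\min\Big\{\frac{k^3\omega\sqrt{mT}}{\epsilon},\ \ \frac{k^4m}{\epsilon^2}\sum_{\ell=0}^k\Lambda_{\gamma_\ell}(w^*)\Big\}.$$

*Proof.* We begin with privacy. The seed does not depend on the taste. Fix $w,w'\in\mathcal B(1)$, and call a seed *safe* if $|\langle w,z_t\rangle|\le\epsilon$ and $|\langle w',z_t\rangle|\le\epsilon$. For a safe seed, each click has probability in $[\sigma(-\epsilon),\sigma(\epsilon)]$ under both tastes. The likelihood ratio is then at most $\sigma(\epsilon)/\sigma(-\epsilon)=e^\epsilon$.

If $m=d$, then $\|z_t\|\le\tau(\sqrt d+\rho)=\epsilon$, so every seed is safe. Otherwise, $\langle w,U_\ell g_t\rangle$ and $\langle w',U_\ell g_t\rangle$ are Gaussian with variance at most $\tau^2\le\epsilon^2/m$. A seed is then unsafe with probability at most $4e^{-m/2}=\delta$. This proves privacy.

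For the regret we need the following lemma, proved in Appendix A.

**Lemma 5.** Given any history before a phase $\ell$ that is completed within $T$ rounds, with probability at least $1-2e^{-2k}$,
$$\max_{x\in\mathcal K_\ell}|\langle x,\hat w_\ell-w^*\rangle|\le\gamma_\ell/4 .$$

Since $n_k\ge4^k/D^2>T$, only phases $0,\dots,k$ can occur. The event of Lemma 5 therefore holds in all completed phases, except with probability $2(k+1)e^{-2k}\le1/T$. The exceptional event contributes at most $2D$ to the regret.

On the good event, an optimal item $x^*$ is never removed, because $\langle\hat w_\ell,y-x^*\rangle\le\gamma_\ell/4$ for all $y\in\mathcal D_\ell$. Every survivor $x$ has $\langle w^*,x^*-x\rangle\le\gamma_\ell/2$. Hence $\mathcal D_\ell\subseteq\mathcal N_{\gamma_\ell}(w^*)$ for all $\ell$.

Phase $\ell$ thus costs at most $2\gamma_\ell\min\{n_\ell,T\}$. Using $1/\tau\le4\sqrt{km}/\epsilon$, we get
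$$\mathcal R_T\le6D+C\sum_{\ell=0}^k\min\Big\{T\gamma_\ell,\frac{k^6d^2}{\gamma_\ell}\Big\}+C\sum_{\ell=0}^k\min\Big\{T\gamma_\ell,\frac{k^4m}{\epsilon^2}\Lambda_{\gamma_\ell}(w^*)\Big\}.$$

Summing two geometric series gives $\sum_\ell\min\{a\gamma_\ell,b/\gamma_\ell\}\le4\sqrt{ab}$. This bounds the first sum. Together with $\Lambda_\gamma\le\omega^2/\gamma$, it gives the first entry of the minimum in the theorem. Dropping $T\gamma_\ell$ from the last sum gives the second entry. Either entry absorbs $6D$, since $D\le\sqrt{2\pi}\,\omega$ and $D\le2\pi\omega^2/D=2\pi\Lambda_{\gamma_0}(w^*)$. ∎

**Remark 2 (Other users).** When $\delta=0$, every duel has $\|a_t-b_t\|\le\epsilon$. The privacy proof then covers all users whose log-odds are at most $\|a-b\|$ in absolute value. Their preferences need not be linear or transitive.

**Remark 3 (Convexity).** Some assumption on $\mathcal D$ is needed for arbitrary populations, even without privacy. On finite sets, one comparison per user need not identify the item with the best average utility [11].

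## 4 Lower Bound

One might expect to do better if users knew their tastes. In an *oracle protocol*, the pair is drawn as before, but the message may be any randomized function of $w_t$ that satisfies Definition 1. Every taste-private dueling protocol is an oracle protocol.

**Theorem 2 (Lower bound for every decision space).** Let $\mathcal D$ be any convex body, $T\ge d/\epsilon^2$ and $\delta\le1/(4T)$. Every $(\epsilon,\delta)$-taste-private oracle protocol has, for some population,
$$\mathcal R_T\ge\frac{c\,\omega\sqrt T}{\epsilon\log(2d)}.$$

The proof is in Appendix B. In this range, with $\delta>0$, Theorems 1 and 2 show that the minimax regret is $\tilde\Theta(\omega\sqrt T/\epsilon)$ whenever $\epsilon\le\omega/d$. One raw click is then as useful, up to logarithms, as any private report of the whole taste vector.

## 5 Typical Populations: An Additive Cost

### 5.1 Regret Analysis

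The cap on the design matters only while the near-optimal set is wide. For most mean tastes this set shrinks quickly, whatever the shape of $\mathcal D$. The next lemma makes this precise. It is a continuous relative of the isolation lemmas of smoothed analysis [4].

**Lemma 6 (Isolation).** Let $w$ be uniform in any ball of radius $s$, and put $H=\sqrt{2d}\,\omega/s$. Then for all $\gamma,u>0$,
$$\mathbf P(\Lambda_\gamma(w)>u)\le2H/u .$$
Moreover, $\Lambda(w):=\sup_{\gamma>0}\Lambda_\gamma(w)$ is finite for Lebesgue-almost every $w$.

**Theorem 3 (Additive cost).** For every population, Algorithm 1 has
$$\mathcal R_T=\tilde O\big(d\sqrt T+m\Lambda(w^*)/\epsilon^2\big),$$
where $\Lambda(w^*)$ depends only on $\mathcal D$ and $w^*$ and is finite almost everywhere. If $w^*$ is uniform in a ball of radius $s$ inside $\mathcal B(1)$, and the population is arbitrary given its mean, then
$$\mathbf E_{w^*}\mathcal R_T=\tilde O\Big(d\sqrt T+\frac{m\sqrt d\,\omega}{s\epsilon^2}\Big).$$

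*Proof.* The first claim follows from Theorem 1 and Lemma 6. For the second, $\omega\le\sqrt d\,D$ and $s\le1$ give $\Lambda_{\gamma_\ell}\le2^\ell\omega^2/D\le2^\ell H$. Therefore
$$\mathbf E\Lambda_{\gamma_\ell}(w^*)\le\int_0^{2^\ell H}\min\{1,2H/u\}\,du\le2H(1+\ell).$$
Substitute this into Theorem 1. ∎

The algorithm does not need to know $\Lambda(w^*)$ or the ball.

### 5.2 Matching Lower Bounds

The next two bounds hold even when all users share the taste $w^*$, as in [20]. Write $\tilde\epsilon=\epsilon\log(e/\epsilon)$.

**Theorem 4 (The additive term is necessary).** There is an absolute constant $s_0>0$ such that the following holds. Let $\mathcal D\subseteq\mathcal B(1)$ and $\delta\le\epsilon^2$, and let $w^*$ be uniform in $\mathcal B(s)$ with $s\le s_0$. Every $(\epsilon,\delta)$-taste-private dueling protocol has
$$\mathbf E_{w^*}\mathcal R_T\ge c\min\Big\{\frac{s\omega T}{\sqrt d},\ \frac{\sqrt d\,\omega}{s\tilde\epsilon^2}\Big\}.$$
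If $\delta=0$ and $\mathcal D=\mathcal B(1)$, then $\mathbf E_{w^*}\mathcal R_T\ge c\min\{sT,\ d^2/(s\tilde\epsilon^2)\}$.

**Theorem 5 (Click privacy is not additive).** Let $\mathcal D=\mathcal B(1)$ with $d\ge2$, and let $w^*$ be uniform on the sphere of radius $r\in(0,1]$. Every dueling protocol has $\mathbf E_{w^*}\mathcal R_T\ge c\min\{rT,d\sqrt T\}$. If it is $(\epsilon,\delta)$-click-private with $\delta\le\epsilon^2$, then
$$\mathbf E_{w^*}\mathcal R_T\ge c\min\{rT,\ d\sqrt T/\epsilon\}.$$

Theorem 5 adapts the lower bound of Rusmevichientong and Tsitsiklis [18] and serves as a baseline. Appendix C proves Lemma 6 and both theorems.

**Remark 4 (Optimality).** These results give the table in Section 1.1, since $\omega=\Theta(\sqrt d)$ for the unit ball. For the last column, combine Theorems 3 and 4 with Theorem 5 averaged over $r$. For the worst case, take $r=1$ in Theorem 5. In Theorem 4, take $s=\min\{s_0,\sqrt{d/T}/\tilde\epsilon\}$ when $\delta>0$, and $s=\min\{s_0,d/(\tilde\epsilon\sqrt T)\}$ when $\delta=0$.

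Now fix any $\mathcal D\subseteq\mathcal B(1)$ and $s\le s_0$, and let $\epsilon=T^{-a}$ and $\delta=0$. By Theorems 3 and 4, average regret $\tilde O(\sqrt T)$ is attainable exactly when $a\le1/4$.

**Remark 5 (Pure versus approximate privacy).** Approximate local privacy can usually be converted to pure local privacy [7], yet the table separates them. The conversion requires the device to evaluate likelihoods at its own datum, and here the device does not know the taste.

## 6 Conclusion

When the secret is the user's taste, comparing similar items in random directions provides local privacy without altering any click. Its worst-case cost is governed by the Gaussian width of the decision space, and no local mechanism improves on that term by more than logarithms. For almost every mean taste, the cost is additive.

**Future Directions.** We have not optimized the logarithms or analyzed the running time of computing the designs. It would also be useful to treat non-convex decision spaces with a common taste, and users who answer several duels.

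# Supplementary

## A Appendix for Sections 2 and 3

### A.1 Proof of Lemma 3

For real $x$ and $|y|\le1$,
$$|\tanh(x+iy)|^2=\frac{\sinh^2x+\sin^2y}{\sinh^2x+\cos^2y}\le\tan^21<4 .$$
So $\phi(\lambda)=\tanh(\alpha+\beta\lambda)$ is analytic and bounded by $2$ on the disc $|\lambda|\le2$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $k$ is within $2\cdot2^{-k}$ of $\phi$ on $[-1,1]$. The claim follows from $\phi'(0)=P'(0)=\sum_jc_jP(\lambda_j)$ and $\sum_j|c_j|=k$. ∎

### A.2 Proof of Lemma 4

Scale the matrix of Lemma 1 so that $\mathbf E\|Ag\|_{\mathcal K}=1/(3\rho)$. Then $\omega(A^{-1}\mathcal K)\le C_0\rho d\log(2d)$. Put
$$U=(A^{-2}+\tau^{-2}I)^{-1/2}.$$
Clearly $\|U\|_{\rm op}\le\tau$. The vector $U^{-1}g$ has the law of $A^{-1}g+g'/\tau$, where $g'$ is an independent copy of $g$. Subadditivity of the support function of $\mathcal K$ gives the width bound.

Since $U^2\preceq A^2$, the vector $Ag$ has the law of $Ug$ plus an independent centered Gaussian. Jensen's inequality gives $\mathbf E\|Ug\|_{\mathcal K}\le1/(3\rho)$.

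Let $b$ be the Lipschitz constant of the norm $v\mapsto\|Uv\|_{\mathcal K}$. This norm dominates $|\langle y,v\rangle|$ for some $y$ of length $b$. Hence $b\sqrt{2/\pi}\le1/(3\rho)$, and so $\mathbf E\|Ug\|_{\mathcal K}+\rho b\le1$. Gaussian concentration now gives $\mathbf P(\|Ug\|_{\mathcal K}>1)\le e^{-\rho^2/2}$. ∎

### A.3 Proof of Lemma 5

Drop the index $\ell$. Given the history, the rounds of the phase are i.i.d.

*Bias.* Consider one round, with taste $w$. Since $2\sigma(x)-1=\tanh(x/2)$,
$$\mathbf E[Y\mid g,w]=2\sum_jc_j\tanh\big(\lambda_j\langle w,z\rangle/2\big).$$
Put $\zeta=\mathbf E[Y\mid g,w]-\langle w,Ug\rangle$. Let $F$ be the event that $Ug\notin\mathcal K$, or $\|g\|>\sqrt d+\rho$, or $|\langle w,Ug\rangle|>1$. By Lemma 4, Gaussian concentration and $\tau\le1/\rho$,
$$\mathbf P(F)\le4e^{-\rho^2/2}=4e^{-4k}.$$

Off $F$, Lemma 3 with $\alpha=0$ gives $|\zeta|\le4k2^{-k}$. On $F$, we use $|\zeta|\le2k+|\langle w,Ug\rangle|$, where the right side has $L^4$ norm at most $3k$. By Hölder's inequality and $n\le T\le2^k$,
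$$\|\zeta\|_{L^2}\le4k2^{-k}+3k(4e^{-4k})^{1/4}\le9k/\sqrt n .$$
Since $\mathbf E[g\langle w,Ug\rangle]=Uw^*$, the bias $e:=\mathbf E[gY]-Uw^*$ equals $\mathbf E[g\zeta]$. Cauchy–Schwarz in each direction gives $\|e\|\le9k/\sqrt n$.

*Fluctuation.* Let $X=\frac1n\sum_t(g_tY_t-\mathbf E[gY])$. For unit $v$ we have $|\langle v,g_tY_t\rangle|=2k|\langle v,g_t\rangle|$. So $\langle v,X\rangle$ is an average of independent centered sub-Gaussian variables, and $X$ satisfies the hypothesis of Lemma 2 with $K=Ck/\sqrt n$.

Now $\langle x,\hat w-w^*\rangle=\langle U^{-1}x,X+e\rangle$. Since $\omega(\mathcal K)=2\omega(\mathcal D_\ell)$, the symmetric set $U^{-1}\mathcal K$ has width at most $W$, and hence diameter at most $\sqrt{2\pi}\,W$. Lemma 2 with $u=\sqrt{2k}$ shows that, with probability at least $1-2e^{-2k}$,
$$\max_{x\in\mathcal K}|\langle x,\hat w-w^*\rangle|\le Ck^{3/2}W/\sqrt n .$$
This is at most $\gamma/4$ when $C_1$ is large enough. ∎

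## B Appendix for Section 4

### B.1 Proof of Theorem 2

Let $R$ be the supremum of the regret over populations, and put $r=R\epsilon/\sqrt T$. We show that $\omega\le Cr\log(2d)$.

The argument runs the protocol on users with taste $0$ and extracts small sets that contain a good item for every taste, in the spirit of [5]. It then chains these sets. For a unit vector $u$, write $\mathrm{gap}_u(x)=h(u)-\langle u,x\rangle$.

**Step 1: Change of measure.** Fix a unit vector $u$ and $0<q\le d$, and put $\eta=\sqrt{q/T}/\epsilon\le1$. Let $P_u$ be the law of the transcript when each taste equals $u$ with probability $\eta$ and $0$ otherwise. Let $P_0$ be its law when all tastes are $0$. By (1),
$$\mathbf E_{P_u}\mathrm{gap}_u(\hat x_T)\le\frac{R}{2T\eta}=\frac r{2\sqrt q}.\tag{2}$$

For each history, there is a law $M'_u$ within total variation $\delta$ of $M_u$ such that $e^{-\epsilon}M_0\le M'_u\le e^\epsilon M_0$. To construct it, clip the density of $M_u$ to this range. By privacy, clipping removes mass at most $\delta$ and adds mass at most $\delta$. Then restore total mass one by mixing with $e^{-\epsilon}M_0$ or $e^\epsilon M_0$.

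Let $P'_u$ be the transcript law with $M'_u$ in place of $M_u$. Its one-round likelihood ratios against $P_0$ have the form $1+\eta\phi$, where $\phi$ has conditional mean zero and $|\phi|\le2\epsilon$. Therefore
$$\mathrm{TV}(P_u,P'_u)\le T\delta\le\tfrac14,\qquad\mathbf E_{P_0}\Big(\frac{dP'_u}{dP_0}\Big)^2\le(1+4\eta^2\epsilon^2)^T\le e^{4q}.\tag{3}$$

**Step 2: The diameter.** Take $u$ along a diameter of $\mathcal D$, so that $\mathrm{gap}_u+\mathrm{gap}_{-u}\equiv D$, and take $q=1/100$. By (3),
$$\mathrm{TV}(P'_{\pm u},P_0)\le\tfrac12\sqrt{e^{4q}-1}\le\tfrac18,$$
so $\mathrm{TV}(P_u,P_{-u})\le3/4$. The two expected gaps therefore sum to at least $D/4$. By (2), $D\le40r$.

**Step 3: Approximating polytopes.** Let $q_0=\log_2(2d)$, so that $1\le q_0\le d$, and let $q\in[q_0,d]$. For any unit $u$, consider the event $\{\mathrm{gap}_u(\hat x_T)\le r/\sqrt q\}$. By (2) and Markov's inequality, it has $P_u$-probability at least $1/2$. By (3), it has $P'_u$-probability at least $1/4$. By Cauchy–Schwarz, it has $P_0$-probability at least $e^{-4q}/16\ge e^{-7q}$.

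Take a $1/(40\sqrt d)$-net of the unit sphere with at most $N=(120\sqrt d)^d$ points. Draw $\lfloor e^{7q}\log N\rfloor+1$ independent copies of $\hat x_T$ under $P_0$. By a union bound, with positive probability every net direction has a copy with gap at most $r/\sqrt q$. Fix such a set $F_q\subset\mathcal D$. It satisfies $\log|F_q|\le Cq$.

For $x\in\mathcal D$, the map $u\mapsto\mathrm{gap}_u(x)$ is $D$-Lipschitz. By Step 2, every unit direction therefore has a point of $F_q$ with gap at most $2r/\sqrt q$. Equivalently,
$$\mathcal D\subseteq\operatorname{conv}F_q+\mathcal B(2r/\sqrt q).\tag{4}$$

**Step 4: Chaining.** Put $q_i=2^iq_0$, and let $I$ be the last index with $q_I\le d$. A set of $n$ vectors of length at most $b$ has width at most $b\sqrt{2\log n}$. This gives
$$\omega(F_{q_0})\le D\sqrt{2\log|F_{q_0}|}\le Cr\sqrt{q_0}.$$
By (4), each point of $F_{q_{i+1}}$ is a point of $\operatorname{conv}F_{q_i}$ plus a vector of length at most $2r/\sqrt{q_i}$. So
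$$\omega(F_{q_{i+1}})\le\omega(F_{q_i})+\frac{2r}{\sqrt{q_i}}\sqrt{2\log|F_{q_{i+1}}|}\le\omega(F_{q_i})+Cr .$$
Finally, (4) and $q_I>d/2$ give $\omega\le\omega(F_{q_I})+3r$. Since $I\le\log_2d$, we obtain $\omega\le Cr\log(2d)$. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 6

We smooth the support function, as in [1], by setting $h_\eta(w)=\mathbf Eh(w+\eta g)$. Jensen's inequality gives $h_\eta\ge h$. Restricting the maximum in $h(w+\eta g)$ to $\mathcal N_\gamma(w)$ gives
$$h_\eta(w)-h(w)\ge\eta\,\omega(\mathcal N_\gamma(w))-\gamma .\tag{5}$$

For $\eta>0$, the function $h_\eta$ is smooth and satisfies $\partial_\eta h_\eta=\eta\,\Delta h_\eta$. Its gradient lies in $\mathcal D$, being an average of gradients of $h$. Let $w_0$ be the center of the ball, and let $\theta$ be a uniform unit vector. By the divergence theorem and $\mathbf E\|g\|\ge\sqrt{d/2}$,
$$\mathbf E_w\Delta h_\eta(w)=\frac ds\,\mathbf E\langle\nabla h_\eta(w_0+s\theta),\theta\rangle\le\frac ds\,\mathbf Eh(\theta)=\frac{d\,\omega}{s\,\mathbf E\|g\|}\le H .$$
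Integrating in $\eta$ gives $\mathbf E_w[h_\eta(w)-h(w)]\le H\eta^2/2$.

Take $\eta=2\sqrt{\gamma/u}$. If $\Lambda_\gamma(w)>u$, then (5) gives $h_\eta(w)-h(w)>\gamma$. By Markov's inequality, this has probability at most $2H/u$.

By Alexandrov's theorem, the convex function $h$ has a second-order expansion at almost every $w$. Since $h$ is also Lipschitz, at each such $w$ there is a finite $K_w>0$ with
$$h(w+v)\le h(w)+\langle\nabla h(w),v\rangle+K_w\|v\|^2\quad\text{for all }v .$$
Then (5) gives $\omega(\mathcal N_\gamma(w))\le\gamma/\eta+K_wd\eta$ for every $\eta>0$. Optimizing over $\eta$ yields $\Lambda_\gamma(w)\le4K_wd$ for every $\gamma$. ∎

### C.2 Proof of Theorem 4

We first bound the information in one message. Privacy bounds the oscillation of its likelihood, and Lemma 3 turns this into a bound on the gradient.

**Lemma 7.** Under the assumptions of Theorem 4, fix a history and let $f(w)=dM_w/dM_0$, evaluated at the message. For $\|w\|\le1/2$ and unit $v$,
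$$\|\nabla\log f(w)\|\le2,\qquad\mathbf E_{M_w}\langle v,\nabla\log f(w)\rangle^2\le C_2\tilde\epsilon^2 .$$
If $\delta=0$, then also $\|\nabla\log f(w)\|^2\le C_2\tilde\epsilon^2$ almost surely.

*Proof.* Let $Z=(2o-1)(a-b)$, so that $\|Z\|\le2$. The likelihood ratio of the seed and click under tastes $w$ and $0$ is $2\sigma(\langle w,Z\rangle)$. Hence
$$f(w)=1+\mathbf E_0\big[\tanh(\langle w,Z\rangle/2)\mid y\big].$$
So $f$ is smooth, $f-1$ is odd, $|f-1|\le1$ and $\|\nabla f\|\le1$. Also $f\ge1/2$ on $\mathcal B(1/2)$. This proves the first bound.

For $w'\in\mathcal B(1)$, privacy gives $\mathbf E_0(f(\pm w')-e^\epsilon)_+\le\delta$. By oddness, $\mathbf E_0(|f(w')-1|-2\epsilon)_+\le2\delta$. Since $x^2\le8\epsilon^2+2(x-2\epsilon)_+$ on $[0,1]$,
$$\mathbf E_0(f(w')-1)^2\le8\epsilon^2+4\delta\le12\epsilon^2 .$$

Apply Lemma 3 with $p=\lceil\log_2(2/\epsilon)\rceil$ in place of $k$, $\alpha=\langle w,Z\rangle/2$ and $\beta=\langle v,Z\rangle/4$. Taking conditional expectations gives
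$$\tfrac12|\langle v,\nabla f(w)\rangle|\le p\epsilon+\sum_j|c_j|\,\big|f(w+\lambda_jv/2)-1\big|.\tag{6}$$
All the points $w+\lambda_jv/2$ lie in $\mathcal B(1)$. By Minkowski's inequality, $\langle v,\nabla f(w)\rangle$ has $L^2(M_0)$ norm at most $9p\epsilon$. Hence $\mathbf E_0[\langle v,\nabla f\rangle^2/f]\le162p^2\epsilon^2$, which is the second bound.

If $\delta=0$, then almost surely $|f-1|\le2\epsilon$ on a countable dense subset of $\mathcal B(1)$, and by continuity on all of it. Then (6) gives $\|\nabla f(w)\|\le6p\epsilon$. ∎

*Proof of Theorem 4.* Clicks and regret depend only on differences of items. So, translating $\mathcal D$ if necessary, we may assume that $0\in\mathcal D$. Take $s_0\le1/2$.

Fix $n\le T$. Let $L(w)$ be the likelihood ratio of the first $n$ messages under the common tastes $w$ and $0$, and let $S=\nabla\log L(w)$. For $w$ uniform in $\mathcal B(s)$, integration by parts gives
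$$\mathbf E[wL(w)]=\mathbf E\Big[\frac{s^2-\|w\|^2}{2}\nabla L(w)\Big].$$
The weight on the right has mean $s^2/(d+2)$. Take the inner product with $\hat x_n\in\mathcal D$ and integrate over transcripts. Writing $\mathbf E^w$ for expectation under the common taste $w$, we get
$$\mathbf E\langle w^*,\hat x_n\rangle\le\frac{s^2}{d}\sup_{\|w\|\le s}\mathbf E^wh(S).\tag{7}$$
On the other hand,
$$\mathbf Eh(w^*)=\frac{sd}{d+1}\cdot\frac{\omega}{\mathbf E\|g\|}\ge\frac{s\omega}{2\sqrt d}.\tag{8}$$

We now bound $\mathbf E^wh(S)$. Let $V\ge\max\{C_2n\tilde\epsilon^2,48d\}$. Under taste $w$, the score $S$ is a sum of martingale differences. Lemma 7 and Freedman's inequality give, for unit $v$ and $0<u\le V$,
$$\mathbf P(|\langle v,S\rangle|>u)\le2\exp\Big(-\frac{u^2}{2V+4u/3}\Big)\le2e^{-u^2/(4V)}.$$
So Lemma 2 applies to $S\,\mathbf 1\{\|S\|\le V\}$ with $K=2\sqrt V$.

A $1/2$-net of the sphere gives $\mathbf P(\|S\|>V)\le2\cdot5^de^{-V/16}\le1/d$. We also have $h(S)\le D\|S\|$ and $\mathbf E^w\|S\|^2\le dV$. By Cauchy–Schwarz, the event $\|S\|>V$ contributes at most $D\sqrt V$ to $\mathbf E^wh(S)$. Altogether,
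$$\mathbf E^wh(S)\le C_3\,\omega\sqrt V .$$

Choose $V=d/(4C_3s)^2$ and $n=\min\{T,\lfloor V/(C_2\tilde\epsilon^2)\rfloor\}$. Since $\tilde\epsilon\le1$, a small enough $s_0$ ensures that $V\ge48d$ and $n\ge1$. The right side of (7) is then at most $s\omega/(4\sqrt d)$. By (1) and (8), the average regret is at least $ns\omega/(2\sqrt d)$. This proves the first claim.

Finally, let $\delta=0$ and $\mathcal D=\mathcal B(1)$. Then $h(S)=\|S\|$, and Lemma 7 gives $\mathbf E^w\|S\|^2\le C_2n\tilde\epsilon^2$. Take $V=d^2/(4s)^2$ and define $n$ as before. Now (7) is at most $s/4$, while $\mathbf E\|w^*\|\ge s/2$. The average regret is therefore at least $ns/2$. ∎

### C.3 Proof of Theorem 5

Add the seeds to the transcript. Given a seed, let $q_0,q_1$ be the densities of the message for the two clicks, and consider
$$\int\frac{(q_1-q_0)^2}{q_0+q_1}.$$
This integral is always at most $2$. Where $q_1>q_0$, the integrand is at most $8\epsilon^2q_0+2(q_1-e^\epsilon q_0)_+$, and a symmetric bound holds elsewhere. So under click privacy the integral is at most $8\epsilon^2+4\delta\le12\epsilon^2$. Put $\chi=2$ in general, and $\chi=12\epsilon^2$ under click privacy.

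Let $p=\sigma(\langle w^*,a_t-b_t\rangle)$, which lies in $[0.1,0.9]$. The score of round $t$ is $(a_t-b_t)\zeta_t$, where
$$\zeta_t=p(1-p)\frac{q_1-q_0}{pq_1+(1-p)q_0}.$$
Given $w^*$, the past and the seed, $\zeta_t$ has mean zero and second moment at most $\chi$.

Write $w^*=ru$, let $\Pi$ be the projection onto $u^\perp$, and let $R$ be the average regret. Every $x\in\mathcal B(1)$ satisfies $\|\Pi x\|^2\le2(1-\langle x,u\rangle)$. With $S$ the total score, it follows that
$$\mathbf E\|\Pi\hat x_T\|^2\le\frac R{rT},\qquad\mathbf E\|\Pi S\|^2\le\chi\sum_t\mathbf E\|\Pi(a_t-b_t)\|^2\le\frac{4\chi R}r .$$

For fixed $x$ and smooth $\phi$, integration by parts on the sphere gives
$$(d-1)\,\mathbf E[\langle x,u\rangle\phi(u)]=\mathbf E\langle\Pi x,\nabla\phi(u)\rangle .$$
Apply this with $x=\hat x_T$ and $\phi(u)$ the likelihood of the transcript under taste $ru$, and integrate over transcripts. By (1) and Cauchy–Schwarz,
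$$(d-1)\Big(1-\frac R{2rT}\Big)=r\,\mathbf E\langle\Pi\hat x_T,\Pi S\rangle\le2R\sqrt{\chi/T}.$$
Hence $R\ge rT$ or $R\ge(d-1)\sqrt T/(4\sqrt\chi)$. Substituting the two values of $\chi$ proves both claims. ∎
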